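# Tight Bounds on the Size of Deterministic Abstractions of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic shortest path problems that differ only in their goal can be solved approximately by compiling the shared dynamics into a deterministic graph. We ask how many arcs this graph needs in order to predict every optimal cost within a factor $1+\varepsilon$. We consider Markov decision processes (MDPs) with $n$ states and unit costs in which each state has at most $\Delta$ neighbors, each reachable at expected cost at most $L$. For $\varepsilon$ up to a small multiple of $L$, the worst-case answer is
$$n^{\,2-\Theta\left(\varepsilon^2/(L^2\log\Delta)\right)}.$$
The lower bound holds whatever the abstract states are, and the upper bound uses only options that lead from one state to another. An MDP of linear size can thus require an almost quadratic deterministic abstraction. We also show that almost linear size suffices once an additional error of $O(\log n)$ is allowed, and that this order of error is necessary.

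## 1 Introduction and Motivation

Consider an agent that must plan repeatedly in one stochastic environment, each time for a new goal. Isaza, Szepesvári, Bulitko, and Greiner (2008) proposed to preprocess such an environment into a goal-independent abstraction. Their abstract states are clusters of ground states, and their abstract actions are options that carry the agent from one cluster to another. Each option absorbs the noise along its way, so the abstract problem is *deterministic* and can be solved by graph search. A final pruning step leaves only a few abstract actions at each abstract state.

How far can such a graph be pruned while its values remain accurate? If the environment is deterministic, its own transition graph is an exact abstraction. One might expect something similar when the noise is local and every slip can be corrected at constant cost. The optimal costs are then within a constant factor of the distances in a sparse undirected graph, and a few well-chosen options or clusters might seem enough to close the gap.

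They are not enough. An optimal policy can let chance decide which of many routes it takes, so its cost is an *average* over routes, whereas a graph can only take a *minimum*. The two would be close if overruling chance were cheap. However, an outcome decided by $m^2$ small random steps can cost about $Lm$ to overrule. This is a fraction $\varepsilon$ of the travel time when $m\approx L/\varepsilon$. A journey of length $\log_\Delta n$ has room for about $(\varepsilon/L)^2\log_\Delta n$ such outcomes, and we show that this number determines the size of the best abstraction.

We contribute (i) a lower bound for arbitrary deterministic abstractions, which holds even with four neighbors per state; (ii) a construction from options that matches it up to the constant in the $\Theta$; and (iii) a multi-level construction of almost linear size with logarithmic additive error. To our knowledge, no bounds of this kind were known for MDPs.

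Section 2 defines the problem and states the results. Sections 3 and 4 give the two constructions, and Section 5 proves the lower bound. Section 6 reviews related work, and Section 7 discusses limitations.

## 2 Problem Formulation and Results

An MDP has a set $X$ of $n$ states, finite action sets $A(x)$ and transition probabilities $p(y|x,a)$. Every action costs 1. Let $d(x,g)$ be the least expected cost of reaching $g$ from $x$, with $d(g,g)=0$. Two distinct states are *neighbors* if some action at one of them can lead to the other. We write $\rho$ for distance in the undirected graph of neighbors.

**Definition 1** An MDP is *$(\Delta,L)$-local* if its graph of neighbors is connected and has maximum degree at most $\Delta$, and $d(x,y)\le L$ whenever $x$ and $y$ are neighbors.

Throughout, $\Delta\ge4$ and $L\ge2$. For example, take a connected gridworld in which the intended move occurs with probability $0.7$ and blocked moves leave the agent in place. Heading for a target reduces $\rho$ by at least $0.4$ per step in expectation, so this MDP is $(4,5/2)$-local.

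Concatenating policies shows that $d$ satisfies the triangle inequality. Hence $\rho\le d\le L\rho$ in a local MDP. We also use the Bellman inequality (Bertsekas & Tsitsiklis, 1996): the function $\varphi=d(\cdot,g)$ satisfies
$$\varphi(x)\le 1+\sum_y p(y|x,a)\,\varphi(y)\qquad\text{for all }x\in X,\ a\in A(x),\tag{1}$$
with equality if $x\ne g$ and $a$ is optimal. Conversely, any $\varphi$ that satisfies (1) and has $\varphi(g)=0$ is a lower bound on $d(\cdot,g)$. To see this, sum (1) along an optimal trajectory and take expectations.

**Definition 2** A *deterministic abstraction* is a finite directed graph with nonnegative arc costs whose vertex set contains $X$. Its *size* is its number of arcs, and $\tilde d$ is its shortest path distance. It is *$(\varepsilon,\beta)$-accurate* if
$$d(x,g)-\beta\ \le\ \tilde d(x,g)\ \le\ (1+\varepsilon)\,d(x,g)+\beta\qquad\text{for all }x,g\in X.$$

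The extra vertices are unrestricted. They may stand for clusters, overlapping regions or levels of a hierarchy, and the arcs need not correspond to policies. An abstract MDP built by the algorithm of Isaza et al. takes this form once each ground state is joined to and from its cluster, which adds $2n$ arcs.

Our upper bounds use a much narrower class.

**Definition 3** The *link* from $x$ to $y$ is the option that starts at $x$ and follows an optimal policy until it reaches $y$. A *link abstraction* has vertex set $X$, and each of its arcs $(x,y)$ is a link, with cost $d(x,y)$.

In a link abstraction, $\tilde d(x,g)$ is the true expected cost of executing the abstract plan, so $\tilde d\ge d$. Linking all neighbors gives size at most $\Delta n$ and $\tilde d\le L\rho\le Ld$. This is an idealized form of the "level 0" abstraction of Isaza et al.

**Theorem 1** There are absolute constants $c_0,C>0$ with the following property. For all $\Delta$, $L$ and $0<\varepsilon\le c_0L$, and for infinitely many $n$, there is a $(\Delta,L)$-local MDP with $n$ states for which every $(\varepsilon,\varepsilon\log_\Delta n)$-accurate deterministic abstraction has size at least
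$$n^{\,2-C\varepsilon^2/(L^2\ln\Delta)}.$$
This MDP has at most $2\Delta$ actions per state, each with at most two outcomes.

**Theorem 2** Fix $\Delta$, $L$ and $0<\varepsilon\le L$. Every $(\Delta,L)$-local MDP has an $(\varepsilon,0)$-accurate link abstraction of size
$$O\!\left(n^{\,2-\varepsilon^2/(16L^2\ln\Delta)}\log^2 n\right).$$

In the worst case, then, arbitrary abstract states improve on plain links by at most a constant factor in the amount subtracted from the exponent 2.

Two limiting cases of Theorem 1 are worth noting. With $\varepsilon=c_0L$ and $\Delta$ large, it shows that beating the factor $L$ of the level 0 abstraction by more than an absolute constant requires nearly quadratic size. With $\Delta=4$ and $L$ large, it shows that *any* fixed approximation factor can require size $n^{2-\eta}$, for any $\eta>0$.

The picture changes if we tolerate a larger multiple of $\log n$ as additive error.

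**Theorem 3** Fix $L$, $0<\varepsilon\le1$ and an integer $h\ge2$. For all sufficiently large $n$, every $(\Delta,L)$-local MDP with $n$ states has an $(\varepsilon,B\ln n)$-accurate link abstraction of size at most $\Delta n+hn^{1+1/h}$, where $B$ depends only on $L$, $\varepsilon$ and $h$.

By Theorem 1, when $\varepsilon$ is small, $B\ln n$ cannot be replaced by $o(\log n)$.

## 3 A Subquadratic Abstraction

This section proves Theorem 2. We start from a standard concentration argument: a state that some policy visits with noticeable probability can be reached with certainty at little extra cost.

**Lemma 1** Let $X_0=x,X_1,\dots$ be the trajectory of any policy. If $\mathbb P(X_t=y)\ge1/N$, then $d(x,y)\le t+L\sqrt{2t\ln N}$.

*Proof.* We may assume that $t\ge1$ and $d(x,y)>t$. Let $\xi_j$ be $d(X_{j+1},y)$ minus its conditional expectation given the history up to time $j$. By locality, $|d(X_{j+1},y)-d(X_j,y)|\le L$. So $\xi_j$ lies in an interval of length $2L$ determined by that history. By (1),
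$$d(X_t,y)\ge d(x,y)-t+\sum_{j<t}\xi_j .$$
If $X_t=y$, the sum is therefore at most $-(d(x,y)-t)$. The Azuma–Hoeffding inequality gives $1/N\le\exp\left(-(d(x,y)-t)^2/(2tL^2)\right)$. ∎

An optimal trajectory may spread so widely that no state is likely. In that case we stop it at the moment it becomes unlikely, and obtain many good waypoints. Define
$$W(x,g)=\{y: d(x,y)+d(y,g)\le(1+\varepsilon)d(x,g)\}.$$

**Lemma 2** Let $k\ge4L/\varepsilon$ be an integer, and put
$$\gamma=\frac{\varepsilon}{4(1+\varepsilon)},\qquad N=\exp\frac{\varepsilon^2k}{8L^2},\qquad \nu=\frac{\gamma N}{2Lk}.$$
If $\rho(x,g)>k$, then at least one of the following holds.

(a) Some $y$ with $\rho(x,y)\le k$ satisfies $d(x,g)-d(y,g)\ge k/2$ and $d(x,y)\le(1+\varepsilon)\bigl(d(x,g)-d(y,g)\bigr)$.

(b) $|W(x,g)|\ge\nu$.

*Proof.* Run an optimal policy for $g$ from $x$. It cannot reach $g$ within $k$ steps, so
$$Z_t=d(X_t,g)+t-d(x,g),\qquad 0\le t\le k,$$
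is a martingale with mean zero. Also $Z_t\ge-Lk$.

Call $(t,y)$ *likely* if $\mathbb P(X_t=y)\ge1/N$. By Lemma 1, a likely pair with $t\le k$ satisfies
$$d(x,y)\le t+\varepsilon k/2.\tag{2}$$
Let $\tau$ be the first $t\le k$ for which $(t,X_t)$ is not likely, or $\tau=k$ if there is none. Then $\mathbb EZ_\tau=0$. Markov's inequality, applied to $Z_\tau+Lk$, shows that the event $E=\{Z_\tau\le\gamma k\}$ has probability at least $\gamma/(L+\gamma)\ge\gamma/(2L)$.

Suppose that, with positive probability, $E$ occurs and $(\tau,X_\tau)$ is likely. On such a trajectory $\tau=k$. The state $y=X_k$ has $d(x,y)\le(1+\varepsilon/2)k$ and $d(x,g)-d(y,g)\ge(1-\gamma)k$. Since $\gamma\le1/4$ and $(1+\varepsilon)(1-\gamma)=1+3\varepsilon/4$, (a) holds.

Otherwise, almost surely on $E$, the pair $(\tau,X_\tau)$ is not likely. Then $\tau\ge1$ and $(\tau-1,X_{\tau-1})$ is likely. By (2) and locality,
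$$d(x,X_\tau)+d(X_\tau,g)\le(\tau+\varepsilon k/2+L)+(d(x,g)-\tau+\gamma k)\le d(x,g)+\varepsilon k.$$
As $d(x,g)>k$, this gives $X_\tau\in W(x,g)$ on $E$. For each $y$, summing over the at most $k$ times at which $y$ is not likely gives $\mathbb P(E,\ X_\tau=y)\le k/N$. Hence $|W(x,g)|\ge\mathbb P(E)N/k\ge\nu$. ∎

*Proof of Theorem 2.* Put $k=\lfloor\ln n/(2\ln\Delta)\rfloor$, and assume $n$ is large enough that $k\ge4L/\varepsilon$. The construction has two steps.

**Step 1:** *Short links.* Link $x$ to $y$ whenever $\rho(x,y)\le k$. This creates at most $2n\Delta^k\le2n^{3/2}$ links.

**Step 2:** *Hubs.* Draw $\lceil3n\ln n/\nu\rceil$ states independently and uniformly. Link each of these hubs to and from every state. Since $N\ge e^{-1/8}n^{\varepsilon^2/(16L^2\ln\Delta)}$, the total size is as claimed.

With probability at least $1-1/n$, every set $W(x,g)$ with at least $\nu$ elements contains a hub. Fix such an outcome. For each $g$, we prove $\tilde d(x,g)\le(1+\varepsilon)d(x,g)$ by induction over the states in increasing order of $d(x,g)$.

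If $\rho(x,g)\le k$, then $x=g$ or a short link suffices. Otherwise apply Lemma 2. In case (b), go through a hub in $W(x,g)$. In case (a), take the short link to $y$. By induction,
$$\tilde d(x,g)\le d(x,y)+(1+\varepsilon)d(y,g)\le(1+\varepsilon)d(x,g).\qquad∎$$

## 4 A Hierarchy of Almost Linear Size

This section proves Theorem 3 using the emulator of Thorup and Zwick (2006). Their analysis follows a shortest path in a graph. An MDP has no such path, so we first construct a substitute.

**Step 1:** *Waypoints.* Apply Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$ and $k=\lceil64L^2\ln n/\varepsilon^2\rceil$. Then $N\ge n^2$, so $\nu>n$ for large $n$, and case (b) is impossible. Given $x\ne g$, use case (a) repeatedly until $g$ is within $k$ hops, and then step to $g$. This gives $x=y_0,\dots,y_J=g$ with
$$\rho(y_j,y_{j+1})\le k,\qquad J-1\le 2d(x,g)/k,\qquad \ell(0,J)\le(1+\varepsilon/2)d(x,g),\tag{3}$$
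where $\ell(a,b)=\sum_{a\le j<b}d(y_j,y_{j+1})$.

**Step 2:** *Links.* Let $K_0=X$ and $K_h=\emptyset$. For $0<i<h$, form $K_i$ by keeping each state of $K_{i-1}$ independently with probability $n^{-1/h}$. Link all neighbors, so that $\tilde d\le L\rho$. For each $i<h$, also link $z\in K_i$ to every other $z'\in K_i$ with $\rho(z,z')<\rho(z,K_{i+1})$. Distance to the empty set is infinite.

For $i<h-1$, list $K_i$ by distance from $z$. The expected number of states before the first member of $K_{i+1}$ is at most $n^{1/h}$. The top level has at most $n^{2/h}$ links in expectation. So some outcome has size at most $\Delta n+hn^{1+1/h}$, and we fix it.

**Step 3:** *Accuracy.* Put $q=\lceil56Lh/\varepsilon\rceil$ and $e_i=14Lk\,i\,q^{i-1}$. We claim that for $0\le i<h$ and $1\le b-a\le q^i$,
$$\tilde d(y_a,y_b)\le\ell(a,b)+e_i\qquad\text{or}\qquad\rho(y_a,K_{i+1})\le3kq^i.\tag{4}$$
For $i=0$, if the second alternative fails then $y_a$ is linked to $y_b$.

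To pass from $i$ to $i+1$, cut the segment into at most $q$ pieces of at most $q^i$ steps. If all pieces satisfy the first alternative, the total error is at most $qe_i\le e_{i+1}$. Otherwise, let $y_c$ start the first piece that violates it, and let $y_{c'}$ end the last such piece. By (4), there are $z,z'\in K_{i+1}$ with $\rho(y_c,z)\le3kq^i$ and $\rho(z',y_{c'})\le4kq^i$.

If $z=z'$ or $z$ is linked to $z'$, then
$$\tilde d(y_c,y_{c'})\le7Lkq^i+d(z,z')\le14Lkq^i+\ell(c,c').$$
Together with the pieces before $y_c$ and after $y_{c'}$, the error is at most $qe_i+14Lkq^i=e_{i+1}$. In the remaining case, $\rho(z,K_{i+2})\le\rho(z,z')\le7kq^i+kq^{i+1}$, and so
$$\rho(y_a,K_{i+2})\le2kq^{i+1}+10kq^i\le3kq^{i+1}.$$
This proves (4).

For $i=h-1$, the second alternative is impossible. Cut the whole sequence into at most $(J-1)/q^{h-1}+1$ segments of at most $q^{h-1}$ steps. By (3),
$$\tilde d(x,g)\le\Bigl(1+\frac\varepsilon2+\frac{28Lh}{q}\Bigr)d(x,g)+14Lkhq^{h-2}\le(1+\varepsilon)d(x,g)+B\ln n.\qquad∎$$

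## 5 An MDP with No Small Deterministic Abstraction

This section proves Theorem 1. We label start states and goals with long words. The MDP samples some positions at random, and it delays the agent wherever the two words conflict at a sampled position. Many pairs of words will have no conflicts, but no large set of start states will be cheaply connected to a large set of goals. We first show that such a pattern is expensive for graphs.

### 5.1 A counting argument

The following is a weighted form of an argument of Nechiporuk (1970).

**Lemma 3** Let $S$ and $G$ be sets of vertices in a directed graph with $e$ arcs and nonnegative costs. Call $(x,g)\in S\times G$ *cheap* if $\tilde d(x,g)\le\theta$. Let $u\ge2$, and suppose that no $u$ vertices of $S$ and $u$ vertices of $G$ form only cheap pairs. Then there are at most $u^2(e+|S|+|G|)$ cheap pairs.

*Proof.* Add new vertices $x^-$ and $g^+$, with zero-cost arcs $x^-\to x$ for $x\in S$ and $g\to g^+$ for $g\in G$. For a vertex $v$, let $a(v)$ be the $u$-th smallest of the numbers $\tilde d(x^-,v)$, and let $b(v)$ be the $u$-th smallest of the numbers $\tilde d(v,g^+)$. Either is $\infty$ if fewer than $u$ of its numbers are finite. By hypothesis, $a(v)+b(v)>\theta$.

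Take a cheap pair and a shortest path from $x^-$ to $g^+$. Each vertex $v$ on it satisfies $\tilde d(x^-,v)<a(v)$ or $\tilde d(v,g^+)<b(v)$. The first inequality holds at $x^-$ and the second at $g^+$. So some arc $(v,v')$ of the path has $\tilde d(x^-,v)<a(v)$ and $\tilde d(v',g^+)<b(v')$. For a given arc, fewer than $u$ choices of $x$ and fewer than $u$ choices of $g$ satisfy these inequalities. ∎

### 5.2 The labels

Let $u\ge8$, $s=2u$ and $\Sigma=\mathbb F_2^s$. A *word* is an array $x=(x_{i,c})$ of symbols from $\Sigma$, with $i\in[R]=\{1,\dots,R\}$ and $c\in[64]$. Words $x$ and $g$ *conflict* at $(i,c)$ if $\langle x_{i,c},g_{i,c}\rangle=1$. Here the inner product is computed over $\mathbb F_2$ and read as the integer 0 or 1. Let $\kappa(x,g)$ be the number of conflicts.

A *route* $r\in[64]^R$ selects one position in each row. We write $x|r=(x_{1,r_1},\dots,x_{R,r_R})\in\Sigma^R$.

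**Lemma 4** For every $R\ge1$ there are sets of words $S$ and $G$ such that:

(i) for each route $r$, the map $x\mapsto x|r$ is injective on $S$ and on $G$;

(ii) at least $2^{(2s-76)R-5}$ pairs in $S\times G$ have $\kappa=0$;

(iii) any $u$ words of $S$ and $u$ words of $G$ include a pair with $\kappa\ge8R$.

*Proof.* Draw two lists of $N_0=2^{(s-6)R-1}$ independent uniform words. A random word agrees with a given word on some route with probability at most $64^R2^{-sR}=1/(2N_0)$. Delete every word that agrees on some route with another word of its own list. The survivors form $S$ and $G$, and they satisfy (i).

Consider one word from each list. They have no conflict with probability at least $2^{-64R}$. Given their values, each survives with probability at least $1/2$, independently of the other. So the number $Y$ of surviving conflict-free pairs satisfies $\mathbb EY\ge N_0^2\,2^{-64R-2}$.

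Next fix $u$ entries from each original list, and one position. Let $Z$ count the conflicts at that position among the $u^2$ pairs, and let $\varrho$ be the rank of the $u$ symbols from the first list. The inner products of a uniform symbol with $\varrho$ linearly independent symbols are independent fair bits. Hence, conditionally on the first list, $2^{-Z}$ has expectation at most $(3/4)^{u\varrho}$.

Reveal the $u$ symbols from the first list one at a time. Each fails to raise the rank with conditional probability at most $2^{u-s}=2^{-u}$. Since $u\ge8$,
$$\mathbb E\,2^{-Z}\le\bigl((3/4)^u+2^{-u}\bigr)^u\le2^{-u^2/4}.$$

The $64R$ positions are independent. By Markov's inequality, the $u^2$ pairs have fewer than $8Ru^2$ conflicts in total with probability at most $2^{8Ru^2}2^{-16Ru^2}$. There are at most $N_0^{2u}\le2^{4Ru^2}$ choices of entries. So (iii) fails with probability at most $2^{-4Ru^2}\le2^{-64R-3}$.

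As $Y\le N_0^2$, the outcomes that satisfy (iii) contribute at least $N_0^2\,2^{-64R-3}=2^{(2s-76)R-5}$ to $\mathbb EY$. One of them satisfies (ii). ∎

### 5.3 The MDP

Let $m\ge1$ be an integer, and set
$$M=64(2m+1),\qquad w=M^2,\qquad b=2^{\lfloor\log_2(\Delta/2)\rfloor},\qquad s=w\log_2b.$$
Thus $s$ is even and $|\Sigma|=b^w$. Take $S$ and $G$ from Lemma 4.

We build a layered graph whose edges all point from one layer to the next. It has a start state for each word of $S$ and a separate goal state for each word of $G$. Its components are modeled on two test domains of Isaza et al., a river with a fork and a map with congested passages.

**Step 1:** *Rivers choose a route.* A *river* has an entry at position 0 of the cycle $\mathbb Z_M$. The cycle is divided into 64 *channels* of $2m+1$ consecutive positions.

- For the first $w$ steps, position $v$ has edges to positions $v$ and $v+1$ of the next layer. States with these two edges are *drift states*.
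- For the next $m$ steps, each position has a single edge. It moves one position toward the midpoint of the channel, or goes straight if already there.
- Finally, the midpoint of channel $c$ has an edge to *exit* $c$.

We keep only the states reachable from the entry.

Each $x\in S$ is the root of its own 64-ary tree of rivers, $R$ rivers deep, in which each exit before the last level is the entry of a new river. The final exits are indexed by routes.

**Step 2:** *Corridors rewrite the word.* For each route $r$, create states $(r,i,y)$ for $0\le i\le R$ and $y\in\Sigma^R$. Identify final exit $r$ of $x$ with $(r,0,x|r)$.

Each $(r,i,y)$ with $i<R$ is the root of a complete $b$-ary out-tree of depth $w$. Each one with $i>0$ is the root of a complete $b$-ary in-tree of depth $w$. The leaves of every such tree are indexed by $\Sigma$.

Whenever $y$ and $y'$ agree outside coordinate $i$ (possibly $y=y'$), add a *corridor*, which is a path of $m$ edges. It runs from leaf $y'_i$ of the out-tree of $(r,i-1,y)$ to leaf $y_i$ of the in-tree of $(r,i,y')$. Its edges are *congested* if $\langle y_i,y'_i\rangle=1$. No other edges are congested.

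**Step 3:** *Routes merge at the goal.* Each $g\in G$ is the root of its own complete binary in-tree of depth $6R$, whose leaves are indexed by routes. A path of $mR$ edges leads from $(r,R,g|r)$ to leaf $r$.

**Step 4:** *Actions.* For each edge and each direction there is a *careful* action. It crosses the edge with probability $1/L$ and otherwise stays in place. There are also *fast* actions. A drift state has one, which crosses one of its two outgoing edges chosen uniformly at random. Every other state has one for each outgoing uncongested edge, which it crosses with certainty.

The graph is connected. By Lemma 4(i), its degree is at most $\max(4,2b)\le\Delta$. The careful actions therefore make the MDP $(\Delta,L)$-local, and each state has at most $2\Delta$ actions. The start states lie in layer 0 and the goals lie in layer
$$T=R(3w+3m+7),\qquad\text{so}\qquad wR\le T\le4wR.\tag{5}$$
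Since $|S|,|G|\le2^{sR}$, the number of states is $O(R\,2^{(s+6)R})$, with a constant that depends only on $m$ and $\Delta$. For large $R$,
$$2^{sR}\le n\le2^{(s+7)R}.\tag{6}$$

### 5.4 Optimal costs

The agent may steer in a river, turn back, or pass through parts of the graph that belong to other start states and goals. The next lemma accounts for all of these.

**Lemma 5** Let $x\in S$ and $g\in G$. If $\kappa(x,g)=0$, then $d(x,g)=T$. In general,
$$d(x,g)\ge T+(L-1)\frac{m^2}{2M}\,\kappa(x,g).$$

*Proof.* If there are no conflicts, let the rivers choose $r$, rewrite $x|r$ into $g|r$, and proceed to $g$. No corridor on the way is congested, so this takes $T$ fast actions.

For the lower bound, fix $g$. We construct a function $\psi$ on all states, with $\psi(g)=0$, such that

(P1) $\psi$ changes by at most 1 across every edge;

(P2) no fast action decreases $\psi$ in expectation.

Given such a function, put $\varphi(z)=T-\operatorname{layer}(z)+(L-1)\psi(z)$. By (P1), $\varphi$ changes by at most $L$ across an edge, so (1) holds for careful actions. By (P2), it holds for fast actions. Since $\varphi(g)=0$,
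$$d(x,g)\ge T+(L-1)\psi(x).\tag{7}$$

*Corridors.* Put
$$\psi(r,i,y)=m\,\bigl|\{j\le i:y_j\ne g_{j,r_j}\}\bigr|+m\sum_{j>i}\langle y_j,g_{j,r_j}\rangle .$$
On each tree of Step 2, let $\psi$ equal its value at the root. Interpolate linearly along the corridors.

The total change along the corridor from $(r,i-1,y)$ to $(r,i,y')$ is
$$m\,\mathbb I[y'_i\ne g_{i,r_i}]-m\,\langle y_i,g_{i,r_i}\rangle\ \in\ \{-m,0,m\}.$$
It is negative only if $y'_i=g_{i,r_i}$ and $\langle y_i,y'_i\rangle=1$. In that case the corridor is congested, and no fast action crosses its edges. So (P1) and (P2) hold here.

*Goals.* We have $0\le\psi(r,R,y)\le mR$ and $\psi(r,R,g|r)=0$. Let $\psi=0$ on the paths and the tree of Step 3 that lead to $g$. On a path to any other goal, let $\psi$ rise by 1 per edge until it reaches $mR$. Keep it at $mR$ on the rest of that path and on that goal's tree. Both properties hold.

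*Rivers.* The following definition applies to every $x\in S$. Write $B_{i,c}=\langle x_{i,c},g_{i,c}\rangle$, and define a function $f_i$ on a river as follows.

- At exit $c$, let $f_i=mB_{i,c}$.
- At any other non-drift state, lying in channel $c$ at distance $\delta$ from its midpoint, let $f_i=(m-\delta)B_{i,c}$.
- At a drift state, let $f_i$ be the average of its values at the two successors.

On layer $w$ of the river, $f_i$ vanishes at both ends of each channel, so it is 1-Lipschitz on $\mathbb Z_M$. Averaging preserves this in the earlier layers. Hence $f_i$ changes by at most $1/2$ across an edge leaving a drift state, and the fast action there preserves its expectation. Across each later edge it increases by 0 or 1.

Let $\bar f_i$ be the value of $f_i$ at the entry. On the $i$-th river of $x$, reached through exits $r_1,\dots,r_{i-1}$, put
$$\psi=m\sum_{j<i}B_{j,r_j}+f_i+\sum_{j>i}\bar f_j .$$
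These definitions agree where rivers meet, and at final exit $r$ they give $\psi(r,0,x|r)$. So (P1) and (P2) hold everywhere.

It remains to bound $\psi(x)=\sum_i\bar f_i$. The position $V$ after $w=M^2$ drift steps is a binomial variable reduced modulo $M$. Fourier inversion and the bound $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$ give, for every $v$,
$$\bigl|M\,\mathbb P(V=v)-1\bigr|\le\sum_{j=1}^{M-1}\Bigl|\cos\frac{\pi j}M\Bigr|^{M^2}\le2\sum_{j\ge1}e^{-\pi^2j^2/2}<\frac12 .$$
On layer $w$, the values of $f_i$ in channel $c$ sum to $m^2B_{i,c}$. Therefore $\bar f_i\ge\frac{m^2}{2M}\sum_cB_{i,c}$. Sum over $i$ and apply (7). ∎

### 5.5 Proof of Theorem 1

Take $c_0=10^{-8}$ and $m=\lfloor c_0L/\varepsilon\rfloor\ge1$, and let $R$ be large. Suppose $\kappa(x,g)\ge8R$. Lemma 5, together with (5), $M\le192m$ and $L-1\ge L/2$, gives
$$\frac{d(x,g)-T}{T}\ \ge\ \frac{LmR/96}{4\cdot192^2\,m^2R}\ \ge\ 4\varepsilon .$$

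Since $s+7\le w\log_2\Delta$, (5) and (6) give $\log_\Delta n\le wR\le T$. So in any $(\varepsilon,\varepsilon\log_\Delta n)$-accurate abstraction,
$$\kappa(x,g)=0\ \Rightarrow\ \tilde d(x,g)\le(1+2\varepsilon)T,\qquad \kappa(x,g)\ge8R\ \Rightarrow\ \tilde d(x,g)\ge(1+3\varepsilon)T.$$
By Lemma 4(iii), Lemma 3 applies with $\theta=(1+2\varepsilon)T$. By Lemma 4(ii) and (6), for large $R$ the size is at least
$$u^{-2}\,2^{(2s-76)R-5}-2^{sR+1}\ \ge\ 2^{(2s-77)R}\ \ge\ n^{2-91/s}.$$
Finally, $m\ge c_0L/(2\varepsilon)$ and $\log_2b\ge\frac13\log_2\Delta$. Since $s=M^2\log_2b$, we get $91/s\le C\varepsilon^2/(L^2\ln\Delta)$ for an absolute constant $C$. ∎

## 6 Related Work

Planning through landmarks in stochastic domains goes back at least to Kaelbling (1993). Lane and Kaelbling (2002) give conditions under which macro-actions are close enough to deterministic for combinatorial routing. Barry, Kaelbling, and Lozano-Pérez (2011) solve large MDPs through deterministic upper levels. Isaza et al. (2008) bound the difference between ground and abstract values for a given option-based abstraction, and study pruning experimentally. These works do not determine how many abstract actions a given accuracy requires. Jinnai, Abel, Hershkowitz, Littman, and Konidaris (2019) do minimize the number of options, but their aim is to shorten value iteration for a given task, with the ground actions still available.

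In graph terminology, our abstractions are directed emulators with Steiner vertices. Combining short links with sampled hubs is a standard technique there (e.g., Dor, Halperin, & Zwick, 2000). What Theorem 2 adds is Lemma 2, which supplies hubs even though no fixed path need be optimal. Steps 2 and 3 of Section 4 are adapted from Thorup and Zwick (2006). The principle behind Lemma 1, that a few interventions can force an event of noticeable probability, is classical (Marton, 1986; Lichtenstein, Linial, & Saks, 1989).

The closest quantitative results concern high-dimensional Euclidean distances. Andoni and Zhang (2023) constructed directed Steiner $(1+\varepsilon)$-spanners of size $n^{2-\Omega(\varepsilon^2)}$. Later work, summarized by Krauthgamer and Petruschka (2026, Section 1.2), shows that the right size in that setting is $n^{2-\Theta(\varepsilon)}$. For small $\varepsilon$, Theorem 1 therefore says that the costs of a bounded-degree MDP can be harder to represent by a graph than the distances of any Euclidean point set.

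Section 5 also draws on circuit complexity. Besides Nechiporuk's argument, it is inspired by the nearly linear ratio between the OR-circuit complexities of some matrices and their complements (Katz, 2012; Jukna & Sergeev, 2013; Sergeev, 2014). A chance node can play the part of an AND gate if a single bad outcome is ruinous. Locality rules this out, and it also lets the agent steer the outcome. Handling these two effects is what leads to the exponent in Theorem 1.

## 7 Discussion and Future Directions

Isaza et al. suggested that stochastic abstractions might outperform deterministic ones in very noisy domains. Theorem 1 proves such a separation in terms of size: each hard MDP is an exact stochastic model of itself with $O(\Delta n)$ actions. It would be useful to know how much of this randomness a small abstraction must retain. For instance, is a bounded number of chance nodes per trajectory enough?

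Our results have three limitations. First, the lower bound concerns the accuracy of abstract values. It does not exclude a planner that acts well on inaccurate values, for example by combining them with online search. Second, size counts abstract actions and not the memory occupied by their policies. Theorem 2 serves to show that Theorem 1 has the right form, and it does not give a faster planner. Third, the results are asymptotic and worst-case. The constants in Theorem 1 are poor, and the hard instances are far from two-dimensional maps, so they do not conflict with good empirical results on such maps. The best constant in the exponent remains open.

## 8 Conclusions

We have determined the worst-case size of an accurate, goal-independent deterministic abstraction of a local MDP to be $n^{2-\Theta(\varepsilon^2/(L^2\log\Delta))}$. The answer has this form whether abstract states are single ground states or arbitrary objects. The difficulty comes from goals at logarithmic distance: with an additive error of that order, a hierarchy of almost linearly many options suffices.
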